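# Overtraining of Identical Algorithms: Sharp Estimates in Terms of the Group of Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**—A group of permutations of the general sample splits a layer of the Boolean cube into orbits, or classes of identical algorithms. We ask how strongly empirical risk minimization overtrains on a typical class. For every permutation group, the mean deviation of frequencies is found up to an absolute constant factor. For every primitive group, the overtraining probability of a typical class is shown to be asymptotically a step function, and the position of the step is found with the exact constant. It depends on the group only through its order. To leading order, no set of that many algorithms from the layer overtrains more.

**Keywords**—overtraining probability, empirical risk minimization, group of symmetry, group orbit, primitive group, base of a permutation group, union bound.

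## 1. INTRODUCTION

An algorithm selected for its few errors on the learning sample usually does worse on the control sample. The union bound controls this loss by the number of competing algorithms, but it is often far too large. The combinatorial theory of overtraining attributes the excess to two effects: the algorithms split into layers with different numbers of errors, and many of them are similar [1].

Frei [2] introduced the group of symmetry of a set of algorithms and called the algorithms of one orbit *identical*. An orbit lies in a single layer, so only similarity can reduce its overtraining. For the full symmetric group, the orbit is the whole layer, and the overtraining probability is a step function [2, Theorem 5]. We ask what happens for all other groups: *how much does a class of identical algorithms overtrain, and which characteristics of the group decide this?*

Individual orbits may differ. For example, let the cyclic group act on seven objects, three of which are used for learning. The table compares two of its orbits.

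| Generating vector of errors | Decompositions with deviation of frequencies 3/4 |
|---|---|
| 1110000 | 21 of 35 |
| 1101000 | 28 of 35 |

We therefore study the orbit of a random algorithm of the layer. Theorem 1 gives the order of its overtraining for an arbitrary group. Theorems 2 and 3 give the exact asymptotics for a class of groups that includes all primitive ones.

The closest general result is due to Bednorz, Martynek, and Meller [3, Corollary 4.1]. It gives the order of the Rademacher average of an orbit in terms of the distribution of Hamming distances in that orbit. Our formulas need no information about distances, cover unbalanced decompositions, and have the exact constant for primitive groups. Exact constants are known for the symmetric group acting on pairs of vertices, where the corresponding problem is the optimal alignment of two independent random graphs [4, 5]. We know of no earlier result of this kind for general primitive groups. Borrowed techniques are credited where they are used.

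### 1.1. Definitions

The general sample $\mathbb X$ has $L$ objects. An algorithm is identified with its vector of errors $a\in\{0,1\}^L$. We put $n(a,U)=\sum_{x\in U}a(x)$ and $|a|=n(a,\mathbb X)$. The *$m$-layer* consists of all $a$ with $|a|=m$. The learning sample $X$ is a uniformly random subset of size $l$, and the control sample $\bar X$ is its complement, of size $k=L-l$. Throughout the paper,
$$1\le m\le L/2,\qquad 1\le l\le L/2 .$$
Unless stated otherwise, $\alpha=m/L$ and $p=l/L$. We always write $\lambda=\alpha p$.

Let $A$ be a nonempty subset of the $m$-layer. All minimizers of $n(a,X)$ in $A$ have the same deviation of frequencies $n(a,\bar X)/k-n(a,X)/l$, namely
$$\delta(A,X)=\frac mk\Big(1-\frac1{\lambda L}\min_{a\in A}n(a,X)\Big).\tag{1}$$
Thus the optimistic, pessimistic, and randomized methods of [2] have the same overtraining probability $Q(\varepsilon,A)=\mathbf P[\delta(A,X)\ge\varepsilon]$.

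A group $G$ of permutations of $\mathbb X$ acts on algorithms by $(ga)(x)=a(g^{-1}x)$.

**Definition 1.** The *mean overtraining* of $G$ is $\Delta(G)=\mathbf E\,\delta(Ga,X)$, where $a$ is uniform on the $m$-layer and independent of $X$.

The letters $c,C$ denote positive absolute constants, which may change from line to line. We often use the following consequence of Jensen's inequality:
$$\mathbf E\max_{i\le M}Z_i\le\frac1s\Big(\ln M+\max_i\ln\mathbf Ee^{sZ_i}\Big),\qquad s>0.\tag{2}$$

### 1.2. The Independent Model

Let $\alpha,p\in(0,1/2]$ be arbitrary. In the *independent model*, all coordinates of $a,\xi\in\{0,1\}^L$ are independent, with means $\alpha$ and $p$, respectively. The vector $\xi$ replaces the indicator of $X$. We write $\mathsf P,\mathsf E$ for this model and put
$$f(a,\xi)=\min_{g\in G}\langle ga,\xi\rangle,\qquad T(\alpha,p)=1-\frac{\mathsf Ef}{\lambda L}.$$

**Lemma 1.** *If $\alpha\ge m/L$ and $p\ge l/L$, then*
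$$T(\alpha,p)\le\big(1+(\alpha L)^{-1/2}\big)\big(1+(pL)^{-1/2}\big)\frac km\Delta(G).$$
*Moreover, $T(m/L,l/L)\ge(1-m^{-1/2})(1-l^{-1/2})\frac km\Delta(G)$.*

**Proof.** For real vectors, put $D(a,\xi)=|G|^{-1}\sum_g\langle ga,\xi\rangle-f(a,\xi)\ge0$. In each argument, this function is convex, positively homogeneous, and unchanged by adding a constant vector. Its mean is $\alpha pL\,T(\alpha,p)$ in the independent model and $\frac{ml}L\cdot\frac km\Delta(G)$ in the original model.

Let $F\ge0$ be a function of one vector with these three properties, and let $F_j$ be its mean over indicators of $j$-sets. Fix a $j$-set $Y$. If $j\ge l$, a random $l$-subset of $Y$ has mean indicator $\frac lj1_Y$. If $j\le l$, a random $l$-superset has mean indicator $\frac k{L-j}1_Y$ plus a constant. By Jensen's inequality, $F_j\le\frac jlF_l$ in the first case and $F_j\le\frac{L-j}kF_l$ in the second. Since $l\le k$,
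$$F_j\le\frac{F_l}{l}\big(j+2(l-j)_+\big).$$
If $j$ is binomial with mean $pL\ge l$, then $2\mathsf E(l-j)_+\le\mathsf E|j-pL|\le\sqrt{pL}$. Hence
$$\frac{\mathsf EF}{pL}\le\big(1+(pL)^{-1/2}\big)\frac{F_l}l .$$
Exchanging the roles of $j$ and $l$ in Jensen's inequality gives $F_j\ge(1-|j-l|/l)F_l$. For $pL=l$, this yields $\mathsf EF\ge(1-l^{-1/2})F_l$. It remains to apply these inequalities to each argument of $D$ in turn. ∎

**Lemma 2.** *For $0\le s\le1$, we have $\ln\mathsf Ee^{s(\mathsf Ef-f)}\le4\lambda Ls^2$.*

**Proof.** We use the entropy method [6]. Let $\varphi(\xi)$ be nondecreasing, and let $d_x\ge0$ be its increment when $\xi(x)$ changes from 0 to 1. Suppose that $\sum_{x:\xi(x)=0}d_x^2\le M$ everywhere. Write $\operatorname{Ent}Z=\mathsf EZ\ln Z-\mathsf EZ\ln\mathsf EZ$. Subadditivity of entropy and the bound $\operatorname{Ent}Z\le\operatorname{Cov}(Z,\ln Z)$ in each coordinate give
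$$\operatorname{Ent}e^{-s\varphi}\le ps^2\,\mathsf E\Big[e^{-s\varphi}\sum_{x:\xi(x)=0}d_x^2\Big]\le pMs^2\,\mathsf Ee^{-s\varphi},\qquad s\ge0 .$$
By Herbst's argument, $\ln\mathsf Ee^{s(\mathsf E\varphi-\varphi)}\le pMs^2$.

For $\varphi=f(a,\cdot)$, an increment at a zero coordinate $x$ is at most $(ga)(x)$, where $g$ is a current minimizer. So we can take $M=|a|$. Similarly, the increments of $\bar f(a)=\mathsf E_\xi f$ at the zeros of $a$ lie in $[0,1]$ and sum to at most $pL$. Thus the same inequality applies to $\bar f$, with parameter $\alpha$ and $M=pL$. By the Cauchy–Schwarz inequality,
$$\mathsf Ee^{s(\mathsf Ef-f)}\le\mathsf Ee^{s(\mathsf Ef-\bar f)+ps^2|a|}\le\big(\mathsf Ee^{2s(\mathsf Ef-\bar f)}\big)^{1/2}\big(\mathsf Ee^{2ps^2|a|}\big)^{1/2}.$$
Both expectations on the right are at most $e^{4\lambda Ls^2}$; for the second one we use $2ps^2\le1$. ∎

## 2. FIXED POINTS IN GROUPS OF SYMMETRY

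For a random $a$, the similarity of $a$ and $ga$ is governed by the set $\operatorname{Fix}(g)$ of objects fixed by $g$. In this section, we show that large sets of fixed points are rare.

For a $G$-invariant set $S$, we denote by $G^S$ the permutation group induced on $S$. A *base* of $G$ is a sequence $x_1,\dots,x_b$ fixed pointwise only by the identity $e$. If $n_j$ is the size of the orbit of $x_j$ under the stabilizer of $x_1,\dots,x_{j-1}$, then $|G|=n_1\cdots n_b$.

### 2.1. Strata of an Arbitrary Group

**Definition 2.** Put $S_0=\varnothing$. While $S_{i-1}\ne\mathbb X$, let $S_i$ be a largest $G$-invariant set $S\supsetneq S_{i-1}$ that minimizes
$$\frac{\ln|G^S|-\ln|G^{S_{i-1}}|}{|S|-|S_{i-1}|}.$$
We call $B_i=S_i\setminus S_{i-1}$ a *stratum* and the minimal value $\theta_i$ its *density*.

The densities increase, since otherwise $S_{i+1}$ would have been preferred to $S_i$. A transitive group has one stratum, of density $\ln|G|/L$. The construction is the principal partition of a submodular function [7]. A similar chain of sets governs the nonhierarchical random energy model [8].

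Let $N_i$ be the group induced on $B_i$ by the pointwise stabilizer of $S_{i-1}$. By Definition 2, for every $G$-invariant $U\subseteq B_i$,
$$\ln|N_i^U|\ge\theta_i|U|,\qquad \ln|N_i|=\theta_i|B_i|.\tag{3}$$

**Lemma 3.** *There is a set $\Gamma\subseteq N_i$ with $|\Gamma|\ge|N_i|^{1/4}$ such that any distinct $g,h\in\Gamma$ satisfy $g^{-1}x\ne h^{-1}x$ for more than $|B_i|/32$ objects $x$.*

**Proof.** We adapt the entropy argument that Rao and Sprumont [9] used for transitive linear codes. Omit the index $i$. Let $K$ consist of the elements of $N$ that move at most $|B|/32$ objects, and let $g$ be uniform on $K$. Conjugation by $G$ preserves $K$, so $q(x)=\mathbf P[gx\ne x]$ is constant on $G$-orbits. Hence $U=\{x\in B:q(x)\le1/16\}$ is $G$-invariant. By Markov's inequality, $|U|\ge|B|/2$.

Choose a base $x_1,\dots,x_b$ of $N^U$ with all $n_j\ge2$. Given $gx_1,\dots,gx_{j-1}$, the object $gx_j$ takes at most $n_j$ values. The indicator of $gx_j\ne x_j$ has Shannon entropy at most $0.24$, in natural logarithms. Therefore, the conditional entropy of $gx_j$ is at most
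$$0.24+\tfrac1{16}\ln n_j\le\tfrac12\ln n_j .$$
So the restriction of $g$ to $U$ has entropy at most $\frac12\ln|N^U|$. Each restriction has $|N|/|N^U|$ extensions in $N$. By (3),
$$\ln|K|\le\ln|N|-\tfrac12\ln|N^U|\le\tfrac34\ln|N| .$$
Now choose $\Gamma$ greedily. Each chosen element $g$ excludes only the set $Kg$. ∎

### 2.2. Decomposition of a Transitive Group

In this subsection, $G$ is transitive, $H=\ln|G|$, and $G$ has a base of size $b$. Fix $0<\eta\le1/10$. For a subgroup $J$, let
$$W(J)=\{x:\ \ln|Jx|<\eta^{-2}\}$$
be the union of its short orbits.

**Lemma 4.** *Every subgroup $J$ satisfies $\ln|J|\le(1-|W(J)|/L)H+b\eta^{-2}$.*

**Proof.** For each $\pi\in G$, the sequence $\pi x_1,\dots,\pi x_b$ is a base of $G$ with the same numbers $n_j$. It is also a base of $J$. The $j$th factor in the corresponding product for $|J|$ is at most $\min\{n_j,|J\pi x_j|\}$. Hence
$$\ln|J|\le b\eta^{-2}+\sum_j[\pi x_j\notin W(J)]\ln n_j .$$
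Average over $\pi$. By transitivity, each $\pi x_j$ is uniform on $\mathbb X$. ∎

The next lemma is in the spirit of the container method, which goes back to [10].

**Lemma 5.** *The group $G$ can be split into at most $e^{\eta H}$ nonempty parts $\Pi_j$, with associated sets $W_j\subseteq\mathbb X$, so that*

1. *every $g\in\Pi_j$ maps $W_j$ onto itself and fixes at most $\eta L$ objects outside $W_j$;*
2. *$\ln|\Pi_j|\le(1-|W_j|/L)H+b\eta^{-2}$.*

**Proof.** Draw $s=\lceil4H/\eta\rceil\le6H/\eta$ independent uniform objects $y_1,\dots,y_s$. For a given $g$, start from $J_0=G$. Call step $i$ *successful* if $y_i\in\operatorname{Fix}(g)\setminus W(J_{i-1})$. In that case, let $J_i$ be the stabilizer of $y_i$ in $J_{i-1}$. Otherwise, let $J_i=J_{i-1}$. Every $J_i$ contains $g$. A success reduces $\ln|J_i|$ by at least $\eta^{-2}$, so there are at most $u=\eta^2H$ successes.

Let $R_i$ count the successes in the first $i$ steps, and let $\mathcal E_i$ be the event $|\operatorname{Fix}(g)\setminus W(J_i)|>\eta L$. Since $W(J_i)$ grows with $i$, we have $\mathcal E_i\subseteq\mathcal E_{i-1}$. On $\mathcal E_{i-1}$, step $i$ succeeds with conditional probability at least $\eta$. By induction, $\mathbf E\,2^{-R_i}[\mathcal E_i]\le(1-\eta/2)^i$. Thus
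$$\mathbf P(\mathcal E_s)\le2^ue^{-2H}<1/|G| .$$
We can therefore fix a sequence $y_1,\dots,y_s$ for which $\mathcal E_s$ fails for every $g$.

Split $G$ according to the final subgroup $J_s$, and associate $W(J_s)$ with each part. Property 1 holds by construction, and property 2 follows from Lemma 4. The subgroup $J_s$ is determined by the set of successful steps. Hence the logarithm of the number of parts is at most
$$\ln\sum_{j\le u}\binom sj\le u\Big(1+\ln\frac su\Big)\le\eta^2H\big(1+\ln(6\eta^{-3})\big)\le\eta H .\qquad∎$$

## 3. ESTIMATES OF OVERTRAINING

### 3.1. An Arbitrary Group

We need Talagrand's Sudakov minoration for Bernoulli processes [11]. If $v_1,\dots,v_M\in\{0,1\}^L$ have pairwise Hamming distances at least $\rho$, and $\sigma$ is a vector of independent uniform signs, then
$$\mathbf E\max_i\langle v_i,\sigma\rangle\ge c\min\{\sqrt{\rho\ln M},\ \rho\}.\tag{4}$$

**Theorem 1.** *For every permutation group $G$, we have $c\,\Phi\le\Delta(G)\le C\,\Phi$, where*
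$$\Phi=\frac mL\sum_i\frac{|B_i|}L\min\Big\{1,\ \sqrt{\frac{\theta_i}\lambda}\Big\},\qquad\lambda=\frac{ml}{L^2}.$$

**Proof.** Put $\Psi=\sum_i|B_i|\min\{\lambda,\sqrt{\lambda\theta_i}\}$. By (1), Lemma 1, and $L/2\le k\le L$, it suffices to show that
$$\lambda L-\mathbf E\min_gn(ga,X)\le C\Psi,\qquad\lambda L-\mathsf Ef\ge c\Psi .$$

*Upper estimate.* A hypergeometric variable is dominated in the convex order by the corresponding binomial variable [12]. Applying this first to $X$ and then to $a$, we obtain, for fixed $g$, $U$, and $s\ge0$,
$$\mathbf Ee^{-s\,n(ga,X\cap U)}\le\big(1-\lambda(1-e^{-s})\big)^{|U|}\le e^{\lambda|U|(s^2/2-s)}.$$
If $U$ is invariant, then $n(ga,X\cap U)$ depends only on the image of $g$ in $G^U$. By (2),
$$\mathbf E\max_g\big(\lambda|U|-n(ga,X\cap U)\big)\le\min\Big\{\lambda|U|,\ \sqrt{2\lambda|U|\ln|G^U|}\Big\}.\tag{5}$$
We sum (5) over a partition of $\mathbb X$ into invariant sets. A stratum of density zero contributes nothing. A stratum with $\theta_i>\lambda$ contributes at most $\lambda|B_i|$. For $j\in\mathbb Z$, let $U_j$ be the union of the remaining strata with $4^{j-1}<\theta_i\le4^j$. Since the densities increase, $\ln|G^{U_j}|\le\sum_{j'\le j}4^{j'}|U_{j'}|$. With $u_j=(2^j|U_j|)^{1/2}$, we get
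$$\sum_j\sqrt{|U_j|\ln|G^{U_j}|}\le\sum_{j'\le j}2^{(j'-j)/2}u_{j'}u_j\le C\sum_ju_j^2\le C\sum_{i:\,\theta_i\le\lambda}|B_i|\sqrt{\theta_i}.$$
This proves the upper estimate.

*Lower estimate.* We choose a permutation one stratum at a time, starting from $g_0=e$. Suppose that $g_{i-1}$ depends only on the coordinates of $a,\xi$ in $S_{i-1}$. Given these coordinates, $g_{i-1}a$ and $\xi$ still follow the independent model on $B_i$. Put $g_i=hg_{i-1}$, where $h\in G$ fixes $S_{i-1}$ pointwise and minimizes the scalar product on $B_i$. The contributions of earlier strata do not change.

It is therefore enough to treat one stratum $B$ with a nontrivial group $N$. All vectors below are indexed by $B$. Put $w=\lambda|B|$, $z=\min\{w,\ln|N|\}$, and $Z_g=w-\langle ga,\xi\rangle$. We must prove that
$$\mathsf E\max_{g\in N}Z_g\ge c\sqrt{wz}.\tag{6}$$

Write $\xi(x)=\zeta(x)(1-\sigma(x))/2$, where the $\zeta(x)$ are independent Bernoulli variables with mean $2p$ and the $\sigma(x)$ are independent uniform signs. With $v_g(x)=\zeta(x)(ga)(x)$,
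$$Z_g=O_g+\tfrac12\langle v_g,\sigma\rangle,\qquad O_g=w-\tfrac12|v_g|,\qquad\mathsf E|O_g|\le\sqrt w .$$

Take $\Gamma$ from Lemma 3; it has at least two elements. Fix distinct $g,h\in\Gamma$. Each pair $\{g^{-1}x,h^{-1}x\}$ meets at most two other such pairs. So at least $|B|/96$ objects $x$ give disjoint two-element pairs. For these objects, the events $v_g(x)\ne v_h(x)$ are independent and have probability $4p\alpha(1-\alpha)\ge2\lambda$. Thus the Hamming distance $\rho(v_g,v_h)$ is at least a binomial variable $Y$ with $\mathsf EY\ge w/48$.

The variables $Z_g$ are centered. The symmetry of $\sigma$ and the Khinchin and Hölder inequalities give
$$\mathsf E\max\{Z_g,Z_h\}=\tfrac12\mathsf E|Z_g-Z_h|\ge c\,\mathsf E\sqrt Y\ge c\,\frac{(\mathsf EY)^{3/2}}{(\mathsf EY^2)^{1/2}}\ge c\min\{w,\sqrt w\}.$$
This proves (6) when $z$ is bounded by an absolute constant.

For large $z$, keep only $M=\lceil e^{z/1000}\rceil$ elements of $\Gamma$. By the Chernoff bound, all their distances $\rho(v_g,v_h)$ are at least $w/96$ with probability at least $1-M^2e^{-w/384}\ge1/2$. Given $a$ and $\zeta$, at least half of these elements have $|O_g|$ at most twice its average over the $M$ elements. Apply (4) to this half when the distances are large. Otherwise, use the fact that its Rademacher average is nonnegative. We obtain
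$$\mathsf E\max_gZ_g\ge c\sqrt{wz}-2\sqrt w,$$
which proves (6) for large $z$. ∎

**Corollary 1.** *For every transitive group, $\Delta(G)$ equals*
$$\min\Big\{\frac mL,\ \sqrt{\frac mL\cdot\frac{\ln|G|}l}\Big\}$$
*up to an absolute constant factor.*

### 3.2. Transitive Groups with a Small Base

We now find the exact constant. For $t\in[0,1]$ and $u,v\in\{0,1\}$, put
$$\psi(u,v)=1-t\,\frac{(u-\alpha)(v-p)}{(1-\alpha)(1-p)},\qquad I(t)=\mathsf E\,\psi\ln\psi,$$
where $u,v$ are independent Bernoulli variables with means $\alpha,p$. The density $\psi$ preserves both marginals and lowers the probability of $u=v=1$ to $(1-t)\lambda$.

We have $|\psi-1|\le t$. Also $\psi=1-r\hat u\hat v$, where hats denote standardized variables and $r^2=t^2\lambda/((1-\alpha)(1-p))$. Since $y^2/3\le(1+y)\ln(1+y)-y\le y^2$ on $[-1,1]$,
$$r^2/3\le I(t)\le r^2,\qquad t^2\lambda\le r^2\le4t^2\lambda\le1 .\tag{7}$$
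The function $I$ is continuous, convex, and strictly increasing.

**Definition 3.** Let $t^*$ be the largest $t\in[0,1]$ with $LI(t)\le\ln|G|$. The *critical deviation* is $\varepsilon^*=t^*m/k$.

Here $LI(t)$ is the exponent of the hypergeometric tail. So $\varepsilon^*$ is the threshold suggested by the union bound for $|G|$ algorithms.

For the rest of this subsection, $G$ is transitive, has a base of size $b$, and satisfies
$$\eta:=\max\{(b/H)^{1/3},\ H/L\}\le1/50,\qquad H=\ln|G| .\tag{8}$$

**Lemma 6.** *Let $\alpha,p\in(0,1/2]$ be arbitrary, and suppose that $LI(t)=H$ for some $t\in(0,1]$. Then $T(\alpha,p)\ge(1-36\eta^{1/4})\,t$.*

**Proof.** We plant an overtrained algorithm at a random place in the orbit and show that this changes the distribution little. The likelihood ratio and its expansion over cycles follow the work of Wu, Xu, and Yu on graphs [13]. Put
$$\Lambda_g(U)=\prod_{x\in U}\psi\big((ga)(x),\xi(x)\big),\qquad\Lambda_g=\Lambda_g(\mathbb X),\qquad\bar\Lambda=\frac1{|G|}\sum_g\Lambda_g .$$
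Let $\mathsf P_1,\mathsf E_1$ refer to the distribution with density $\Lambda_e$. The substitution $a\mapsto ga$ preserves $\mathsf P$, $f$, and $\bar\Lambda$. Hence
$$\mathsf E\bar\Lambda f=\mathsf E_1f\le\mathsf E_1\langle a,\xi\rangle=(1-t)\lambda L,\qquad\mathsf E\bar\Lambda\ln\bar\Lambda=\mathsf E_1\ln\bar\Lambda .\tag{9}$$

Take the parts $\Pi_j$ and sets $W_j$ from Lemma 5. Write $I=I(t)=H/L$ and put $V=\max_j(\ln\Lambda_e(W_j)-|W_j|I)$. Almost surely under $\mathsf P_1$,
$$\ln\bar\Lambda\le V+\ln\sum_j\frac{e^{|W_j|I}}{|G|}\sum_{g\in\Pi_j}\frac{\Lambda_g}{\Lambda_e(W_j)}.\tag{10}$$
We estimate the two terms, using $Lr^2\le3H$.

*First term.* Under $\mathsf P_1$, the variables $\ln\psi(a(x),\xi(x))$ are independent, have mean $I$, and do not exceed 1. Their second moment is $\mathsf E\psi\ln^2\psi\le\mathsf E(\psi-1)^2=r^2$. Since $e^y\le1+y+y^2$ for $y\le1$, we have $\mathsf E_1\psi^s\le e^{sI+s^2r^2}$ for $0\le s\le1$. Inequality (2) with $s=\sqrt\eta$ gives $\mathsf E_1V\le4\sqrt\eta\,H$.

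*Second term.* Let $g\in\Pi_j$, $W=W_j$, and $\bar W=\mathbb X\setminus W$. Since $g$ preserves $W$, the products over $W$ and $\bar W$ are independent. Also $\mathsf E\Lambda_g(W)=1$. Therefore,
$$\mathsf E_1\frac{\Lambda_g}{\Lambda_e(W)}\le\mathsf E\,\Lambda_g(\bar W)\Lambda_e(\bar W)=\mathsf E\prod_{x\in\bar W}\big(1+r^2\hat a(x)\hat a(g^{-1}x)\big).$$
The last expectation factors over the cycles of $g$. A cycle of length $d$ contributes $1+r^{2d}$, because every other term of its expansion contains some $\hat a(x)$ exactly once. At most $\eta L$ cycles in $\bar W$ have length one. So the expectation is at most $\exp(\eta Lr^2+Lr^4/2)\le e^{8\eta H}$.

By Lemma 5 and (8), $e^{|W_j|I}|\Pi_j|/|G|\le e^{\eta H}$, and there are at most $e^{\eta H}$ parts. By Jensen's inequality, the second term of (10) has mean at most $10\eta H$. Together with (7), this gives
$$\mathsf E\bar\Lambda\ln\bar\Lambda\le8\sqrt\eta\,H\le32\sqrt\eta\,t^2\lambda L .$$

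The variational inequality for relative entropy [6] and Lemma 2 yield, for $0<s\le1$,
$$s(\mathsf Ef-\mathsf E\bar\Lambda f)\le\mathsf E\bar\Lambda\ln\bar\Lambda+4\lambda Ls^2 .$$
Take $s=\eta^{1/4}t$ and use (9). Then $\mathsf Ef\le(1-t+36\eta^{1/4}t)\lambda L$. ∎

**Theorem 2.** *Let $G$ be a transitive group satisfying* (8). *Every set $A$ of at most $|G|$ algorithms from the $m$-layer satisfies*
$$\mathbf E\Big(\frac{\delta(A,X)}{\varepsilon^*}-1\Big)_+\le\frac C{\ln|G|}.\tag{11}$$
*For a uniformly random algorithm $a$ of the $m$-layer,*
$$\mathbf E\Big|\frac{\delta(Ga,X)}{\varepsilon^*}-1\Big|\le C\eta^{1/4}.\tag{12}$$

**Proof.** If $t^*=1$, then (11) follows from $\delta\le m/k$. Let $t=t^*<1$, so that $LI(t)=H$. The function $\ln\psi(u,v)$ equals $-\beta uv$ plus an affine function, where
$$\beta=\ln\frac{\psi(1,0)\psi(0,1)}{\psi(0,0)\psi(1,1)}\ge-\ln(1-t)\ge t .$$
Under $\mathsf P_1$, the means of $|a|$, $|\xi|$, $\langle a,\xi\rangle$, and $\ln\Lambda_e$ are $m$, $l$, $(1-t)\lambda L$, and $H$. Hence, whenever $|a|=m$ and $|\xi|=l$,
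$$\ln\Lambda_e=H+\beta\big((1-t)\lambda L-\langle a,\xi\rangle\big).$$
For a fixed $a$ in the layer, it follows that
$$\mathbf E\,e^{\beta((1-t)\lambda L-n(a,X))}=e^{-H}\,\frac{\mathsf P_1\big[|\xi|=l\ \big|\ a\big]}{\mathsf P\big[|\xi|=l\big]}.\tag{13}$$

The largest atom of a binomial distribution with variance $d$ is of order $(1+d)^{-1/2}$. The denominator in (13) is such an atom, so it is at least $c/\sqrt l$. In the numerator, $|\xi|$ has an independent binomial summand with $L-m\ge L/2$ trials and success probability $p+t\lambda/(1-\alpha)$. This probability lies in $[p,3/4]$, since $2t\lambda\le r\le\sqrt{3\eta}\le1/4$. So the numerator is at most $C/\sqrt l$.

Summing (13) over $A$ and using (1), we obtain
$$\mathbf E\exp\big(\beta t\lambda L\,(\delta(A,X)/\varepsilon^*-1)\big)\le C .$$
Since $y_+\le e^y$ and $\beta t\lambda L\ge t^2\lambda L\ge H/4$, this proves (11).

To prove (12), we choose parameters $\alpha'\ge m/L$ and $p'\ge l/L$ for which $LI(t^*)=H$. If this equality holds for the original parameters, we keep them. Otherwise, $t^*=1$ and $LI(1)<H$. For the parameters $(1/2,1/2)$, we have $LI(1)=L\ln2>H$. By continuity, suitable parameters lie on the segment from $(m/L,l/L)$ to $(1/2,1/2)$.

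In both cases, (7) gives $\alpha'p'L\ge H/4$. Hence $\alpha'L$ and $p'L$ are at least $H/2\ge\eta^{-3}/2$. Lemmas 1 and 6 now yield $\Delta(G)\ge(1-C\eta^{1/4})\varepsilon^*$. Combining this with (11) and the identity $|y|=2y_+-y$, we obtain (12). ∎

### 3.3. Primitive Groups

A transitive group is *primitive* if it preserves no nontrivial partition of $\mathbb X$. We use two theorems about a primitive group $G$ of degree $L$. Both rely on the classification of finite simple groups.

- The group has a base of size at most $2\ln|G|/\ln L+24$ (Halasi, Liebeck, and Maróti [14]).
- If the group does not contain the alternating group of degree $L$, then $|G|<50L^{\sqrt L}$ (Maróti [15]).

**Theorem 3.** *For all sufficiently large $L$, every primitive group $G$, and all $1\le m,l\le L/2$,*
$$\mathbf E\Big|\frac{\delta(Ga,X)}{\varepsilon^*}-1\Big|\le C(\ln L)^{-1/12}.$$
*For fixed $\gamma\in(0,1)$ and $L\to\infty$, the following statements hold uniformly in $G$, $m$, and $l$:*

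1. *$Q((1-\gamma)\varepsilon^*,Ga)=1-o(1)$ for all but a fraction $o(1)$ of the algorithms $a$ of the $m$-layer;*
2. *$Q((1+\gamma)\varepsilon^*,A)=o(1)$ for every set $A$ of at most $|G|$ algorithms of this layer.*

*If $\ln|G|=o(ml/L)$, then*
$$\varepsilon^*=(1+o(1))\sqrt{2\,\frac mL\Big(1-\frac mL\Big)\Big(\frac1l+\frac1k\Big)\ln|G|}.\tag{14}$$

**Proof.** Suppose first that $G$ contains the alternating group. Then $Ga$ is the whole layer, and $\delta(Ga,X)=m/k$ because $m\le k$. Also $LI(1)\le L\ln2\le\ln|G|$, so $\varepsilon^*=m/k$. The estimate and both statements follow.

Now suppose that $G$ does not contain the alternating group. Since $|G|\ge L$, the two quoted theorems give $b/H\le26/\ln L$ and $H/L\le C\ln L/\sqrt L$. Thus $\eta\le C(\ln L)^{-1/3}$, and Theorem 2 applies. Statements 1 and 2 follow from (12) and (11) by Markov's inequality.

Finally, if $\ln|G|=o(\lambda L)$, then $t^*\to0$ by (7). Since $|\psi-1|\le t$, we have $I(t^*)=(1+o(1))r^2/2$. Solving $LI(t^*)=\ln|G|$ gives (14). ∎

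### 3.4. An Imprimitive Example

Transitivity alone does not give the constant in (14), even when $\ln|G|=o(L)$. Let $\mathbb X=\mathbb Z_2\times\mathbb Z_q\times\mathbb Z_q$, and let $G$ consist of the maps
$$(y,i,j)\mapsto(y+s_i,\ i+u,\ j+v),\qquad s\in\mathbb Z_2^q,\quad u,v\in\mathbb Z_q .$$
This group is transitive, with $L=2q^2$ and $H=q\ln2+2\ln q$. Take $m=l=L/2$ and let $q\to\infty$. Then $\varepsilon^*\sim\sqrt{2H/L}$.

In the independent model, the two objects with given $(i,j)$ contribute to $\langle ga,\xi\rangle$ a term of the form
$$a_0\xi_0+a_1\xi_1=\tfrac12(a_0+a_1)(\xi_0+\xi_1)+\tfrac12(a_0-a_1)(\xi_0-\xi_1).$$
The sum of the first terms has mean $L/4$ and depends on $g$ only through $(u,v)$. By (2), minimizing it gains $O(\sqrt{L\ln q})$ on average. The $L/2$ second terms are independent, bounded, and centered, with variance $1/16$. By (2), minimizing their sum gains at most $(1+o(1))\sqrt{HL}/4$. Hence $T(1/2,1/2)\le(1+o(1))\sqrt{H/L}$, and Lemma 1 gives
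$$\Delta(G)\le\big(2^{-1/2}+o(1)\big)\varepsilon^* .$$

## 4. CONCLUSIONS

The mean overtraining of a class of identical algorithms is determined, up to an absolute factor, by the strata of the group and their densities. For a transitive group, only its order matters, and similarity within an orbit improves on the union bound by at most a constant factor on average. For a primitive group, it gives no improvement in the leading term. Thus the step function found in [2] for the complete layer persists asymptotically for typical orbits of every primitive group.

These results assume that $m,l\le L/2$, and the lower estimates concern random orbits; special orbits may overtrain less. We have not determined the true rate of convergence in Theorem 3 or the best lower constant in Corollary 1.
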